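# Parallel line search methods with feedback and no sample size safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the master-worker line search method of Bajović, Jakovetić, Krejić and Krklec Jerinkić for minimizing a sum of $N$ costs. The master raises or lowers an activation probability by comparing the latest decrease with a threshold. The known convergence proof rests on a separate safeguard, which forces this probability up to one. We ask what the feedback does without it.

For continuously differentiable costs bounded from below and thresholds bounded away from zero, we prove an almost sure alternative: either all workers stay active from some iteration on, or the objective tends to infinity along the iterations at which the sample is redrawn. With Lipschitz gradients, we exclude the second case in two settings: gradient-related directions with a variance-based threshold and one cost whose gradient is coercive; and gradient steps on convex costs with Armijo constant at least $1/2$. The second case does occur on a convex problem with a small Armijo constant.

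For gradient steps on strongly convex costs, under restrictions on the line search, the threshold and the spacing of the probabilities, the expected time until all workers stay active is $O(\log^2N)$ once the smallest expected sample size exceeds an explicit value. This value is sharp up to a constant factor. For gradient steps seeking the mean of $N$ Gaussian points in $\mathbb R^n$, we find a critical ratio $N/n$. With probability tending to one, the time is bounded above this ratio and exponential in $n$ below it.

**Key words:** Variable sample methods; Line search; Feedback; Almost sure convergence; Phase transition.

## 1 Introduction

The problem of interest is

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where worker $i$ holds $f_i$ and a master maintains the solution estimate. Variable sample methods save work by using only some of the costs at each iteration.

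The sample size can follow a schedule [6], or grow when a statistical test fails [4]. In the methods of [2, 7, 8] it may also fall, so as to balance progress against sampling error. Reference [1] brings this feedback to the master-worker setting. The master broadcasts a probability $p_k$, and whenever $p_k$ changes, each worker becomes active independently with that probability.

Convergence proofs for such methods use a device beyond the feedback itself. In [1, 2, 7, 8] it is a safeguard: the master records past objective values and raises a lower bound on the sample size when the records fail to improve. Other methods prescribe a growing lower bound [13], penalize inaccuracy in a merit function [3], never reduce the sample [9, 10], or assume accuracy conditions on the estimates [12]. Yet in all the experiments of [1] together, the lower bound moved only three times, and the safeguard is described there as a theoretical device. This suggests a question which, as far as we know, has not been studied: *does the feedback converge on its own, and how long does it take?*

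Let $T$ be the first iteration from which $p_k=1$ forever. Throughout, the thresholds are bounded away from zero. Our results are the following.

1. For continuously differentiable costs bounded from below, almost surely either $T<\infty$ or the objective tends to infinity along the redraws (Theorem 3.2). Hence the main convergence theorem of [1] holds almost surely with no safeguard (Corollary 3.3).
2. Under Lipschitz gradients, we give a nonconvex and a convex sufficient condition for $T<\infty$ almost surely (Theorem 3.4). Some condition is needed: the method can diverge on $f(x)=3x^2$ split between two convex costs (Theorem 4.1).
3. For gradient steps on strongly convex costs, under the restrictions in Theorem 3.5, $E(T)=O(\log^2N)$ if the smallest expected sample size is large compared with the squared ratio of the gradient variance to the threshold scale.
4. For gradient steps on a Gaussian quadratic problem, $T$ jumps from bounded to exponential at a critical value of $N/n$, which we identify (Theorem 4.2).

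Thus the randomness of the activations, treated in [1] as a difficulty, can replace the safeguard asymptotically. It need not do so in reasonable time.

We use three ideas from earlier work. That any given sample has positive probability is exploited in [9], for nondecreasing sample sizes. Inequality (8) below is standard for stochastic Armijo searches [14]. Keeping the sampling error below the progress, as in Theorem 3.5, is the principle of the norm test [4].

**Paper organization.** Section 2 states the method and Section 3 analyses it. Section 4 treats two test problems, and Section 5 lists what remains open.

## 2 Model and algorithm

Let $\mathcal N=\{1,\dots,N\}$, and write $f_S=|S|^{-1}\sum_{i\in S}f_i$ for nonempty $S\subseteq\mathcal N$.

**A 1.** *Each $f_i$ is continuously differentiable, and $f_i\ge f_{low}$ for some constant $f_{low}$.*

The control parameter takes values, called *levels*, in $\Pi=\{\pi_1,\dots,\pi_m\}$, where $0<\pi_1<\dots<\pi_m=1$ and $m\ge2$. A *draw at level $p$* includes each worker with probability $p$, independently of the others and of the past. It is repeated if the result is empty.

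At iteration $k$ the sample is $\mathcal N_k$, and $g_k=\nabla f_{\mathcal N_k}(x_k)$. The direction satisfies $d_k^Tg_k<0$, except that $d_k=0$ if $g_k=0$. The step $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ that satisfies the nonmonotone condition of [11],

$$f_{\mathcal N_k}(x_k+\alpha_kd_k)\le f_{\mathcal N_k}(x_k)+\eta\alpha_kd_k^Tg_k+e_k. \tag{2}$$

**C 1.** *The numbers $e_k\ge0$ are fixed in advance, and $\sum_ke_k\le\tilde e<\infty$.*

The decrease $dm_k=-\alpha_kd_k^Tg_k$ is compared with thresholds $\varepsilon_k(p)$. Both $d_k$ and $\varepsilon_k$ may be arbitrary functions of the history up to and including $\mathcal N_k$.

**C 2.** *There is $\kappa>0$ such that $\varepsilon_k(p)\ge\kappa$ for all $k$ and all $p\in\Pi$.*

Reference [1] requires this only for $p<1$. We need it at $p=1$ as well: if $\varepsilon_k(1)=0$, every iteration at level 1 with $g_k\ne0$ lowers the level. The main example is the variance rule of [1] with a positive floor,

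$$\varepsilon_k(p)=\frac{\mu\max\{\sigma_k,\sigma_{\min}\}}{\sqrt{pN}},\qquad \sigma_k^2=\frac1{|\mathcal N_k|}\sum_{i\in\mathcal N_k}\big(f_i(x_k)-f_{\mathcal N_k}(x_k)\big)^2, \tag{3}$$

where $\mu,\sigma_{\min}>0$.

The following algorithms are those of [1] with the steps that maintain the lower bound removed. The conventions for empty samples and zero sample gradients are ours.

**ALGORITHM 1.** *The feedback rule*

- **S1** If $dm_k=\varepsilon_k(p_k)$, set $p_{k+1}=p_k$.
- **S2** If $dm_k>\varepsilon_k(p_k)$, let $p_{k+1}$ be the largest level $p\le p_k$ with $dm_k\le\varepsilon_k(p)$, or $\pi_1$ if there is none.
- **S3** If $\nu_1\varepsilon_k(p_k)\le dm_k<\varepsilon_k(p_k)$, let $p_{k+1}$ be the smallest level $p\ge p_k$ with $dm_k\ge\varepsilon_k(p)$, or $1$ if there is none.
- **S4** If $dm_k<\nu_1\varepsilon_k(p_k)$, set $p_{k+1}=1$.

**ALGORITHM 2.** *The method without a safeguard*

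- **S0** Choose $x_0$ and $\beta,\eta,\nu_1\in(0,1)$. Set $k=0$ and $p_0=\pi_1$, and draw $\mathcal N_0$ at level $p_0$.
- **S1** Compute $d_k$ and $\alpha_k$, and set $x_{k+1}=x_k+\alpha_kd_k$.
- **S2** Find $p_{k+1}$ by Algorithm 1.
- **S3** If $p_{k+1}=p_k$, set $\mathcal N_{k+1}=\mathcal N_k$. Otherwise draw $\mathcal N_{k+1}$ at level $p_{k+1}$. Increase $k$ and go to S1.

We define
$$T=\inf\{k:\ p_l=1\text{ for all }l\ge k\}.$$
No stopping test is included. If the test of [1], namely $\mathcal N_k=\mathcal N$ and $g_k=0$, holds at iteration $k$, then $T\le k+1$.

Let $p^+$ denote the level next above $p$. Inspection of the four cases in Algorithm 1 gives

$$p_{k+1}<1\ \Longrightarrow\ dm_k\ge\min\{\varepsilon_k(p_{k+1}),\varepsilon_k(p_{k+1}^+)\}\ge\kappa, \tag{4}$$

$$dm_k>\max_{p\in\Pi}\varepsilon_k(p)\ \Longrightarrow\ p_{k+1}=\pi_1. \tag{5}$$

## 3 Convergence analysis

### 3.1 Asymptotic analysis

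We first limit how long one sample can keep the level below 1.

**Lemma 3.1.** *Let A1 and C1–C2 hold. If consecutive iterations starting at $k$ all use the sample $S$, then over these iterations*
$$\eta\sum_j dm_j\le f_S(x_k)-f_{low}+\tilde e,$$
*and at most $(f_S(x_k)-f_{low}+\tilde e)/(\eta\kappa)$ of them have $p_{j+1}<1$. No level below 1 is kept forever. If $T=\infty$, there are infinitely many draws at levels below 1.*

*Proof.* Sum (2) and apply (4). A level that is kept forever keeps its sample, so it must equal 1. If $T=\infty$, the level therefore changes infinitely often. ■

Let $K$ be the set of $k\ge1$ for which $p_k\ne p_{k-1}$ or $\mathcal N_{k-1}=\mathcal N$. It contains every redraw, so it is infinite when $T=\infty$.

**Theorem 3.2.** *Let A1 and C1–C2 hold. Almost surely, either $T<\infty$ or $f(x_k)\to+\infty$ as $k\to\infty$ in $K$.*

*Proof.* Let $\mathcal F_k$ be generated by $\mathcal N_0,\dots,\mathcal N_{k-1}$. It determines $x_k$, $p_k$ and whether $k\in K$. Fix $M\ge f_{low}$ and put $J=(M-f_{low}+\tilde e)/(\eta\kappa)$.

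Suppose that $k\in K$ and $f(x_k)\le M$. Consider the continuation in which every draw from iteration $k$ on returns $\mathcal N$. All its iterations use the full sample. By Lemma 3.1, at most $J$ of them have $p_{j+1}<1$. Hence this continuation has $T<\infty$ and contains at most $J+1$ draws at levels below 1. Each draw returns $\mathcal N$ with probability at least $\pi_1^N$, so

$$P(T<\infty\mid\mathcal F_k)\ge\pi_1^{N(J+1)}\quad\text{on }\{k\in K,\ f(x_k)\le M\}. \tag{6}$$

By Lévy's zero-one law [16], the left side converges almost surely to the indicator of $\{T<\infty\}$. On $\{T=\infty\}$, the event in (6) therefore occurs only finitely often, almost surely. Let $M$ run through the large integers. ■

**Remark.** Unlike the results of [1], this does not hold for every outcome. Take $f_1=\frac12(x-1)^2$, $f_2=\frac12(x+1)^2$, $\Pi=\{0.1,1\}$, gradient steps, $\eta\le1/2$, and (3) with $\mu=\sigma_{\min}=1$. If every draw at level $0.1$ returns $\{1\}$, each visit to level 1 starts at $x=1$. There $dm_k=1>\varepsilon_k(1)$, so the method cycles.

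The next assumption is the one made on the directions in [1].

**A 2.** *There is $c>0$ with $d_k^Tg_k\le-c\|g_k\|^2$ for all $k$, and $\{d_k\}$ is bounded whenever $\{x_k\}$ is.*

**Corollary 3.3.** *Let A1–A2 and C1–C2 hold. Almost surely, either $\{x_k\}$ is unbounded, or $T<\infty$ and every accumulation point is stationary for $f$.*

*Proof.* Almost every bounded run has $T<\infty$, and then $dm_k\to0$ by Lemma 3.1. Suppose that a subsequence tends to $\bar x$ with $\nabla f(\bar x)\ne0$. Along it $\alpha_k\to0$, so the step $\alpha_k/\beta$ was rejected. The mean value theorem gives points $\xi_k\to\bar x$ with
$$(\nabla f(\xi_k)-g_k)^Td_k>(1-\eta)c\|g_k\|^2.$$
The left side tends to zero, a contradiction. ■

To exclude the second case of Theorem 3.2 we add smoothness.

**A 3.** *Each $\nabla f_i$ is $L$-Lipschitz, and $\|d_k\|\le R\|g_k\|$ for a constant $R$.*

Under A2–A3, the descent lemma gives

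$$\alpha_k\ge\underline\alpha:=\min\Big\{1,\frac{2\beta(1-\eta)c}{LR^2}\Big\},\qquad dm_k\ge\underline\alpha c\|g_k\|^2. \tag{7}$$

For $d_k=-g_k$ we take $c=R=1$.

**Theorem 3.4.** *Let A1–A3 and C1–C2 hold. Then $T<\infty$ and $\nabla f(x_k)\to0$ almost surely in each of the following cases.*

*(a) There are a sample $S_0$ and a constant $\bar\kappa$ such that $\|\nabla f_{S_0}(x)\|\to\infty$ as $\|x\|\to\infty$, and $\max_p\varepsilon_k(p)\le\bar\kappa$ whenever $\mathcal N_k=S_0$.*

*(b) Each $f_i$ is convex, $d_k=-g_k$, and $\eta\ge1/2$.*

**Remark.** Under (3), a sample with one member has $\sigma_k=0$. So (a) holds as soon as one cost has $\|\nabla f_i(x)\|\to\infty$, for instance if one cost is strongly convex. The other costs may be nonconvex.

*Proof.* By (7) and Lemma 3.1, $T<\infty$ implies $\nabla f(x_k)\to0$. It remains to show that $T<\infty$.

(a) By (7) and A3, there is $M$ such that $\mathcal N_k=S_0$ and $dm_k\le\bar\kappa$ imply $f(x_{k+1})\le M$. Let $q_0>0$ be the least probability that a draw at a level below 1 returns $S_0$.

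Suppose that such a draw returns $S_0$. The level changes after some finite iteration $l$. If $dm_l\le\bar\kappa$, then $l+1\in K$ and $f(x_{l+1})\le M$. Otherwise $p_{l+1}=\pi_1$ by (5); suppose that the new draw returns $S_0$ again. By (5), the level $\pi_1$ is left only after an iteration with $dm\le\bar\kappa$.

In both cases we reach an iteration to which (6) applies. Thus $P(T<\infty\mid\mathcal F_k)\ge q_0^2\pi_1^{N(J+1)}$ whenever a draw at a level below 1 is due at iteration $k$. On $\{T=\infty\}$ this happens infinitely often, and Lévy's law gives $P(T=\infty)=0$.

(b) Write $S=\mathcal N_k$. Since $\eta\ge1/2$, condition (2) gives $\alpha_k\|g_k\|^2\le2(f_S(x_k)-f_S(x_{k+1})+e_k)$. Convexity gives $g_k^T(x_k-z)\ge f_S(x_k)-f_S(z)$. Expanding the square, we obtain for every $z$

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2\alpha_k\big(f_S(z)-f_S(x_{k+1})\big)+2e_k. \tag{8}$$

Take $z=x_0$, denote the middle term on the right by $t_k$, and put $G=\max_if_i(x_0)-f_{low}$. Then $t_k\le2G$. Call a maximal stretch of iterations at one level a *phase*.

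Consider a phase with sample $S\ne\mathcal N$. If $t_k>0$ in this phase, then $f_S(x_{k+1})\le f_{low}+G$. Every iteration of the phase except possibly the last has $p_{j+1}<1$. By Lemma 3.1, at most $1+(G+\tilde e)/(\eta\kappa)$ iterations of the phase follow $k$. Hence the sum of the $t_k$ over the phase is at most a constant $C$.

On $\{T=\infty\}$ there are infinitely many phases. Each has the full sample with conditional probability at least $\pi_1^N$. By the strong law for bounded martingale differences, the full-sample phases almost surely have lower density at least $\pi_1^N$.

Every full-sample iteration has $k+1\in K$. By Theorem 3.2 and (7), $t_k\to-\infty$ along these iterations, almost surely on $\{T=\infty\}$. Summing (8) over many phases then makes $\|x_k-x_0\|^2$ negative. Hence $P(T=\infty)=0$. ■

### 3.2 Non-asymptotic analysis

The preceding proofs wait for very unlikely draws. We now give a condition under which no such draw is needed.

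**A 4.** *Each $f_i$ is $\lambda$-strongly convex with an $L$-Lipschitz gradient, and $d_k=-g_k$. Either $\eta\ge1/2$ and all $e_k=0$, or $L\le1$ and $\eta\le1/2$.*

In the second case the unit step is accepted and decreases $f_{\mathcal N_k}$ by at least $\frac12\|g_k\|^2$. So in both cases (8) holds without the term $2e_k$. Let $x_S$ minimize $f_S$, and put $x^*=x_{\mathcal N}$. Taking $z=x_S$ gives, for $S=\mathcal N_k$,

$$\|x_{k+1}-x_S\|\le q\|x_k-x_S\|,\qquad q=(1+\underline\alpha\lambda)^{-1/2}. \tag{9}$$

Define
$$V=\frac1N\sum_i\|\nabla f_i(x^*)\|^2,\qquad D=\|x_0-x^*\|+\frac5\lambda\sqrt{\frac V{\pi_1N}}.$$

**Theorem 3.5.** *Let A4 and C1 hold, let $\pi_{j+1}\le4\pi_j$ for all $j$, and let $\varepsilon_k(p)\ge\tau/\sqrt{pN}$ for some $\tau>0$. If*

$$\pi_1N\ge\left(\frac{144L^2V}{(1-q)^2\lambda^2\tau}\right)^2, \tag{10}$$

*then*
$$E(T)\le\frac{18}{(1-q)^2}\log^2\left(e+\frac{4LDN^{1/4}}{(1-q)\sqrt\tau}\right).$$

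*Proof.* Condition C2 holds with $\kappa=\tau/\sqrt N$.

Let $S$ be a draw at level $p$. Given its size, $S$ is uniform, and the vectors $\nabla f_i(x^*)$ sum to zero. Hence $E(\|\nabla f_S(x^*)\|^2\mid |S|)\le V/|S|$. For a binomial variable $X$ with parameters $N$ and $p$,
$$E\frac{1_{X\ge1}}{X}\le2E\frac{1_{X\ge1}}{X+1}=\frac{2P(\mathrm{Bin}(N+1,p)\ge2)}{(N+1)p}\le\frac{2P(X\ge1)}{pN}.$$
Strong convexity now gives

$$E\|x_S-x^*\|^2\le\frac{2V}{\lambda^2pN}. \tag{11}$$

Divide the run into *blocks*. Each phase at a level below 1 is a block, and so is each single iteration at level 1. Let $S_j$ be the sample of block $j\ge0$. Put $\delta_j=\|x_{S_j}-x^*\|$, and let $U_j$ be the distance from the first iterate of the block to $x_{S_j}$. By (9),
$$U_{j+1}\le qU_j+\delta_j+\delta_{j+1}.$$

Let $k$ be the last iteration of block $j$, so that $dm_k\le L^2U_j^2$. If $p_{k+1}=1$, then $\delta_{j+1}=0$. Otherwise $S_{j+1}$ is a fresh draw, and (4) gives $dm_k\ge\tau/(2\sqrt{p_{k+1}N})$. In either case, (11) and (10) show that, conditionally on the run up to this point,
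$$E\,\delta_{j+1}^2\le\frac{4L^2V}{\lambda^2\tau\sqrt{\pi_1N}}\,U_j^2\le\Big(\frac{1-q}6\Big)^2U_j^2.$$

Put $\theta=(1+q)/2\ge1/2$ and $w_j=E(U_j+2\delta_j)$. Then
$$w_{j+1}\le E(qU_j+\delta_j+3\delta_{j+1})\le\theta E\,U_j+E\,\delta_j\le\theta w_j.$$
Also $w_0\le D$ by (11). Therefore
$$Z:=\frac L{\sqrt\kappa}\sum_j\theta^{-j/2}U_j\quad\text{satisfies}\quad E\,Z\le\frac{4LD}{(1-q)\sqrt\kappa}.$$

By (9), iteration number $i\ge0$ of block $j$ has $dm\le\kappa(Zq^i\theta^{j/2})^2$. Put $Y=\log(e+Z)/(1-q)\ge1$. By (4), that iteration can be followed by a level below 1 only if $i\le Y$ and $j\le4Y$.

Every block thus has length at most $Y+2$, and only the first $4Y+2$ blocks can be at levels below 1. Hence $T\le18Y^2$. The function $z\mapsto\log^2(e+z)$ is concave and increasing on $[0,\infty)$, so Jensen's inequality completes the proof. ■

## 4 Two test problems

### 4.1 Divergence on a convex problem

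Take $n=1$, $N=2$ and
$$f_1(x)=6\max\{x,0\}^2,\qquad f_2(x)=6\min\{x,0\}^2.$$
These costs are convex with Lipschitz gradients, and $f(x)=3x^2$. The next theorem covers the values $\eta=10^{-4}$, $\beta=1/2$ and $\pi_1=0.1$ used in [1].

**Theorem 4.1.** *Let C1 hold, with $d_k=-g_k$, $\beta=1/2$, $\eta\le1/24$, $\Pi=\{0.1,1\}$, and rule (3) with $\mu=2$. Choose $X>0$ with $3X^2\ge\max\{\sigma_{\min},\tilde e\}$. If $|x_0|>2X$, then $|x_k|\to\infty$ with probability at least $1-\sqrt{2X/|x_0|}$.*

*Proof.* Let the current point satisfy $|x|\ge X$.

With the full sample, the trial points $-5x$ and $-2x$ are rejected, and $-x/2$ is accepted. Thus $dm=9x^2$ and $\sigma_k=3x^2$. Since
$$\varepsilon_k(1)=3\sqrt2\,x^2<9x^2<6\sqrt5\,x^2=\varepsilon_k(0.1),$$
the method moves to the other level, whichever level it is at.

Suppose that the sample consists of the worker whose cost is positive at $x$. The unit step to $-11x$ is accepted, because $144\eta\le6$. The sample is kept by (5). The next gradient is zero, so the level then becomes 1. If the sample consists of the other worker, $x$ does not move and the level becomes 1 at once.

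Let $y_j$ be the modulus of the iterate at the $j$-th draw at level $0.1$. While $y_j\ge2X$, the ratio $y_{j+1}/y_j$ equals $11/2$, $1/2$ or $1/4$ with probabilities $9/19$, $9/19$ and $1/19$, independently of the past.

For the unrestricted random walk with these ratios,
$$E\big((y_{j+1}/y_j)^{-1/2}\big)=\frac{9\sqrt{2/11}+9\sqrt2+2}{19}<0.98.$$
So $y_j^{-1/2}$ is a positive supermartingale that tends to zero almost surely. By the maximal inequality, the walk ever falls below $2X$ with probability at most $\sqrt{2X/|x_0|}$. The iterates between draws $j$ and $j+1$ have modulus at least $y_j/4$. ■

### 4.2 A critical number of workers per variable

Now let $f_i(x)=\frac12\|x-a_i\|^2$, where $a_1,\dots,a_N$ are independent standard Gaussian vectors in $\mathbb R^n$. Under (3), Theorem 3.4(a) gives $T<\infty$ almost surely for gradient steps.

Fix $\pi_1$ and put $\bar u=1/\pi_1-1$. For $\gamma>0$ define
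$$\Phi_\gamma(w)=\min\{\bar u,\max\{0,\gamma w^2-1\}\},$$
$$v_{-1}=\bar u,\qquad v_0=0,\qquad v_{j+1}=\Phi_\gamma(v_j+v_{j-1}). \tag{12}$$
Each $v_j$ is nondecreasing in $\gamma$. After two consecutive terms equal to $0$, or two equal to $\bar u$, the sequence is constant.

Let $\gamma^*$ be the supremum of the $\gamma$ for which (12) is eventually zero. This happens if $\gamma\bar u^2\le1$ and fails if $\gamma\bar u^2\ge1+\bar u$. Hence $0<\gamma^*<\infty$.

**Theorem 4.2.** *Fix $\pi_1\in(0,1)$, $\mu>0$ and $\eta\le1/2$, and let $n\to\infty$ with $N/n\to r\in(0,\infty)$. Run Algorithm 2 from $x_0=(1,\dots,1)$, with $d_k=-g_k$, $\nu_1\le\sqrt{\pi_1}$, and rule (3) with $0<\sigma_{\min}\le\sqrt n/2$. Suppose that $\Pi$ has at most $N+1$ levels and that its largest gap tends to zero. Put*
$$r^*=\frac2{\mu^2\gamma^*}.$$

*(a) If $r>r^*$, there is a constant $k_0$ such that $P(T\le k_0)\to1$.*

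*(b) If $r<r^*$, there is $c_0>0$ such that $P(T\ge e^{c_0n})\to1$.*

*The probabilities are over the data and the draws.*

Write $\bar a_S$ for the mean of the $a_i$ with $i\in S$. We need one concentration estimate.

**Lemma 4.3.** *For every $\delta>0$ there is $c_1>0$ with the following property for all large $n$. Let $S,S'$ be independent draws at levels $p,p'\in\Pi$, independent of the data. With probability at least $1-e^{-c_1n}$ we have $|S|\ge\pi_1N/2$, and:*

*(i) $\big|\,\|\bar a_S-\bar a_{S'}\|^2-(1/p+1/p'-2)/r\,\big|\le\delta$;*

*(ii) the empirical variance $\sigma^2$ of $f_i(\bar a_{S'})$, $i\in S$, satisfies $|\sigma^2/n-1/2|\le\delta$;*

*(iii) $\|x_0-\bar a_S\|^2\ge n/2$, and the empirical variance of $f_i(x_0)$, $i\in S$, is $O(n)$.*

*Proof.* All exceptional events below have probability $e^{-\Omega(n)}$, uniformly in $p$ and $p'$. By Hoeffding's inequality, $|S|/N$, $|S'|/N$ and $|S\cap S'|/N$ lie within any fixed tolerance of $p$, $p'$ and $pp'$. Given the sets, $\|\bar a_S-\bar a_{S'}\|^2$ is a $\chi_n^2$ variable multiplied by
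$$\frac1{|S|}+\frac1{|S'|}-\frac{2|S\cap S'|}{|S||S'|}.$$
The bound $P(|\chi_n^2/n-1|\ge u)\le2e^{-nu^2/8}$, valid for $0<u\le1$, proves (i).

Put $\xi_i=(\|a_i\|^2-n)/\sqrt{2n}$. By the same bound, we may assume that all $|\xi_i|\le\sqrt{n/2}$. The variables truncated at this value are uniformly sub-Gaussian, with means tending to 0 and second moments tending to 1. Bernstein's inequality [15], applied to them and to their squares, shows that the empirical variance of $\frac12\|a_i\|^2$ over $S$ is $n/2$ up to an arbitrarily small relative error.

The matrix $A$ with rows $a_i^T$ satisfies $\|A\|\le\sqrt N+2\sqrt n$ with probability at least $1-e^{-n/2}$ [5]. Hence $\bar a_S$ and $\bar a_{S'}$ have norm $O(1)$. We have $f_i(x)=\frac12\|a_i\|^2-a_i^Tx+\frac12\|x\|^2$, and the empirical standard deviation is a seminorm. So the last two terms change it by at most $\|A\|\|x\|/\sqrt{|S|}=O(\|x\|)$. This gives (ii) and (iii). ■

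*Proof of Theorem 4.2.* The unit step is always accepted. Thus $x_{k+1}=\bar a_{\mathcal N_k}$ and $dm_k=\|x_k-\bar a_{\mathcal N_k}\|^2$. An iteration that reuses a sample has $dm_k=0$ and is followed by level 1. In particular, $p_k=p_{k+1}=1$ implies $T\le k$.

Put $\gamma=2/(\mu^2r)$ and fix $\gamma_-<\gamma<\gamma_+$, with $\gamma_->0$. A small $\delta<1/4$ will be chosen below.

Generate in advance independent draws $S_{k,p}$ for all $k$ and $p$, and use $S_{k,p_k}$ when a draw is due at iteration $k$. At a redraw, the previous sample is then $S_{k-1,p_{k-1}}$ or $S_{k-2,p_{k-1}}$. By a union bound, with probability tending to one, Lemma 4.3 holds for all such pairs of draws and all pairs of levels with $k\le e^{c_1n/2}$. We work on this event and within this range of $k$. The floor in (3) is then inactive at every redraw.

*A level is repeated only at $\pi_1$ or 1.* Any other repetition requires the tie in step S1 of Algorithm 1. At a redraw, with current sample $S$ and previous sample $S'$, the tie reads $pN\|\bar a_S-\bar a_{S'}\|^4=\mu^2\sigma^2$. This is a polynomial equation in the data. Since $|S|\ge3$, two members of $S$ lie both inside or both outside $S'$. Give them opposite nonzero vectors and set all other data to zero. The left side then vanishes and the right side does not. So the equation is not an identity, and ties have probability zero.

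*The level follows (12) approximately.* Put $u_k=1/p_k-1$. Consider a redraw at iteration $k$, and let $w=u_k+u_{k-1}\le2\bar u$ and $t=(dm_k/\varepsilon_k(1))^2$. By (i) and (ii),
$$t=\gamma w^2+O(\delta)+o(1).$$
Algorithm 1 returns 1 if $t\le1$, returns $\pi_1$ if $t\ge1/\pi_1$, and otherwise returns a level adjacent to $1/t$. Step S4 causes no exception, because $\nu_1\le\sqrt{\pi_1}$ makes it apply only when $t<1$.

Hence $1/p_{k+1}$ is the projection of $\gamma w^2+O(\delta)+o(1)$ onto $[1,1/\pi_1]$. If $\gamma w^2\le1/2$, this gives $u_{k+1}=0$. Otherwise $w$ is bounded away from zero, and the error can be absorbed in $\gamma$. For small $\delta$ and large $n$, both cases yield

$$\Phi_{\gamma_-}(u_k+u_{k-1})\le u_{k+1}\le\Phi_{\gamma_+}(u_k+u_{k-1}). \tag{13}$$

*The start.* By (iii), $dm_0\ge n/2$ while $\varepsilon_0(\pi_1)=O(1)$. Thus $p_1=\pi_1$ and $p_2=1$, that is, $(u_1,u_2)=(\bar u,0)$. This is the initial state of (12).

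(a) Here $\gamma<\gamma^*$. Choose $\gamma_+<\gamma^*$, so that its sequence (12) vanishes from some index $j_0$ on. By (13) and monotonicity, $u_{j+2}\le v_j$ up to and including the first repetition of a level after iteration 2. The sequence $v_j$ never has two consecutive terms equal to $\bar u$. So that repetition is at level 1, and $T\le j_0+2$.

(b) Here $\gamma>\gamma^*$. Choose $\gamma_->\gamma^*$, so that its sequence (12) never has two consecutive zeros. From the state $(\bar u,0)$, the $u_k$ dominate this sequence up to and including the next repetition of a level. That repetition, if there is one, is therefore at $\pi_1$. It is followed by level 1, which restores the state $(\bar u,0)$. By induction, level 1 is never repeated within our range of $k$. The claim follows with $c_0=c_1/3$. ■

**Remark.** The theorem allows the choices of [1], namely $\pi_1=0.1$, levels spaced by $1/N$, and $\nu_1=1/\sqrt N$. Then $\bar u=9$, and (12) gives the following rounded values.

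| $\gamma$ | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ | later terms |
|---|---|---|---|---|---|---|---|
| 0.086 | 5.97 | 2.06 | 4.54 | 2.75 | 3.57 | 2.43 | 2.10, 0.77, 0, 0, … |
| 0.087 | 6.05 | 2.18 | 4.89 | 3.35 | 4.91 | 4.93 | all at least 4, as $\Phi_\gamma(8)>4$ |

Hence $22.9<\mu^2r^*<23.3$. All experiments in [1] have $N/n>72$. This is consistent with their nearly idle safeguard, although their costs and directions differ from ours.

**Remark.** In this model $\lambda=L=1$, and $V/n\to1$ in probability. With $\sigma_{\min}=\sqrt n/2$ we may take $\tau=\mu\sqrt n/2$, and (10) reads $\pi_1N\ge Cn/\mu^2$ for a constant $C$. By part (b), the conclusion of Theorem 3.5 fails when $C$ is replaced by any constant below $2\pi_1/\gamma^*$. So (10) is sharp up to a constant factor.

## 5 Conclusion

When the thresholds are bounded away from zero, random activation gives the asymptotic guarantee of [1] almost surely, with no records and no rising lower bound. It does not prevent divergence in general. Even when convergence is certain, the smallest sample size can decide between a bounded and an exponential transient.

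Three points remain open. For convex costs with Lipschitz gradients, we have not settled whether gradient steps can diverge when $1/24<\eta<1/2$. The critical case $r=r^*$ is not covered. Finally, our bounds on $T$ concern gradient directions only, and the effect of quasi-Newton directions on the critical ratio is unknown.
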